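# OMP AND THE LAPLACE DICTIONARY: $k$-STEP RECOVERY FROM A MEAN-VALUE IDENTITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Elvira, Gribonval, Soussen and Herzet characterized the supports that orthogonal matching pursuit (OMP) recovers uniformly in the continuous Laplace dictionary on $\mathbb R^D$: Tropp's exact recovery condition need only be tested at the points of a finite grid that lie outside the support. We give a short, self-contained proof for every dimension and every finite support. A three-point identity replaces both differentiation and induction on the dimension. As in Tropp's theorem, "uniformly" refers to all linear combinations of the atoms of the support. If every coefficient must be nonzero, the characterization remains valid unless the tested maximum equals one, and an example shows that this exception is needed.

***Index Terms***— Orthogonal matching pursuit, Laplace kernel, exact recovery condition, maximum principle.

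## 1. INTRODUCTION

Let $\{\mathbf a(\theta):\theta\in\Theta\}$ be a dictionary of unit vectors in a real Hilbert space. Sparse recovery seeks the support $\mathcal S^*=\{\theta_1,\dots,\theta_k\}$ and the coefficients of an observation

$$\mathbf y=\sum_{\ell=1}^k c_\ell\,\mathbf a(\theta_\ell). \tag{1}$$

OMP [1] starts from the residual $\mathbf r=\mathbf y$ and repeats two operations while $\mathbf r\ne0$:

1. Select a maximizer of $\theta\mapsto|\langle\mathbf a(\theta),\mathbf r\rangle|$ over $\Theta$.
2. Replace $\mathbf r$ by the component of $\mathbf y$ orthogonal to all atoms selected so far.

When do $k$ iterations identify $\mathcal S^*$, whatever the coefficients? Put $\mathbf G[i,j]=\langle\mathbf a(\theta_i),\mathbf a(\theta_j)\rangle$ and $\mathbf g_\theta[i]=\langle\mathbf a(\theta),\mathbf a(\theta_i)\rangle$. For linearly independent atoms, Tropp's answer [2] is the exact recovery condition (ERC)

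$$\|\mathbf G^{-1}\mathbf g_\theta\|_1<1\qquad\text{for all }\theta\in\Theta\setminus\mathcal S^*. \tag{2}$$

When $\Theta=\mathbb R^D$, this is an uncountable family of inequalities. The main result of Elvira, Gribonval, Soussen and Herzet [3, Th. 3] is that finitely many suffice for the Laplace dictionary. The difficulty is to confine the maximizers in operation 1 to a finite grid. The proof sketched in [3] computes the trace of a Hessian away from an arrangement of hyperplanes, then treats the hyperplanes by induction on $D$. The full treatment [4] passes through admissible kernels and supports, a one-dimensional theorem for completely monotone kernels, and axis admissibility of grids. It covers more kernels than we do.

Here the confinement follows from comparing the correlation at one point with its values at two neighbors, see (7). This identity is a finite-difference, single-coordinate counterpart of the trace formula [3, Eq. (19)]. In dimension one it is the midpoint case of an interpolation formula of Song, Zhang and Hickernell [5, proof of Prop. 5.2]. We use it as mean values are used in the classical maximum principle. The passage from maximizers to recovery is Tropp's argument [2], which we write out in full. Our contribution is the short route, together with an example on the equality case.

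Section 2 fixes the setting and Section 3 states the results. Section 4 examines the equality case. The whole proof of the main theorem is in App. A.

## 2. THE LAPLACE DICTIONARY AND SUPPORT RECOVERY

### 2.1. The dictionary

Throughout, $D\ge1$, $\lambda>0$ and $\Theta=\mathbb R^D$. The atoms are the elements of $L_2(\mathbb R^D)$ given by

$$\mathbf a(\theta):t\mapsto(2\lambda)^{D/2}\,e^{-\lambda\sum_d(t[d]-\theta[d])}\,\mathbb I_{\{t\ge\theta\}}, \tag{3}$$

where $t\ge\theta$ is meant componentwise. Integrating one coordinate at a time gives

$$\kappa(\theta,\theta')\triangleq\langle\mathbf a(\theta),\mathbf a(\theta')\rangle=e^{-\lambda\|\theta-\theta'\|_1}.$$

Let $\mathcal S^*$ consist of $k\ge1$ distinct points, and let $V$ be the span of their atoms. To $\mathbf r=\sum_\ell c_\ell\mathbf a(\theta_\ell)\in V$ we attach the correlation function

$$f(\theta)\triangleq\langle\mathbf a(\theta),\mathbf r\rangle=\sum_{\ell=1}^k c_\ell\,e^{-\lambda\|\theta-\theta_\ell\|_1}. \tag{4}$$

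It is continuous and vanishes at infinity, so $|f|$ attains its maximum $M$. If $\mathbf r\neq0$ then $M>0$, because $\|\mathbf r\|^2=\sum_\ell c_\ell f(\theta_\ell)$.

### 2.2. Notions of recovery

OMP *succeeds* on $\mathbf y\in V$ if it selects only points of $\mathcal S^*$, however ties are broken. As in [3], a maximizer outside $\mathcal S^*$ thus counts as a failure. OMP *uniformly recovers $\mathcal S^*$ in $k$ steps* if, for every $\mathbf y\in V$, it succeeds and stops within $k$ iterations.

This is the question posed in [3, Sec. 1] and the convention of [4, Th. 1]. The definition in [3, Sec. 2.2] admits only observations whose coefficients are all nonzero. We call these observations *fully supported*, and treat them as well.

## 3. UNIFORM RECOVERY IN THE LAPLACE DICTIONARY

Theorems 1–3 are numbered as in [3]. The first two follow from the third.

### 3.1. Recovery of families of supports

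On the real line no separation is required.

**Theorem 1.** *For the dictionary (3) with $D=1$, OMP uniformly recovers every support of size $k$ in $k$ steps.*

In general, let $\Delta$ be the smallest nonzero value of $|\theta_i[d]-\theta_j[d]|$ over all $i,j,d$, with $\Delta=+\infty$ if $k=1$.

**Theorem 2.** *For the dictionary (3), OMP uniformly recovers $\mathcal S^*$ in $k$ steps whenever $\Delta>\lambda^{-1}\log(2k-1)$.*

### 3.2. Recovery of a fixed support

The coordinates of the support generate the grid

$$\Gamma(\mathcal S^*)\triangleq\prod_{d=1}^D\{\theta_1[d],\dots,\theta_k[d]\}. \tag{5}$$

This is the set defined in [3, Eq. (15)]. It contains $\mathcal S^*$ and has at most $k^D$ points.

**Lemma 1.** *For every nonzero $\mathbf r\in V$, all global maximizers of $|f|$ lie in $\Gamma(\mathcal S^*)$.*

**Theorem 3.** *Consider the dictionary (3) and any set $\mathcal S^*$ of $k$ distinct points of $\mathbb R^D$. Then $\mathbf G$ is invertible, and OMP uniformly recovers $\mathcal S^*$ in $k$ steps if and only if*

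$$\rho\triangleq\max_{\theta\in\Gamma(\mathcal S^*)\setminus\mathcal S^*}\|\mathbf G^{-1}\mathbf g_\theta\|_1<1, \tag{6}$$

*where $\max\emptyset=0$. More precisely:*

*(i) If $\rho<1$, OMP succeeds on every $\mathbf y\in V$ and finds its coefficients within $k$ iterations. If $\mathbf y$ is fully supported, OMP selects all of $\mathcal S^*$ in exactly $k$ iterations.*

*(ii) If $\rho\ge1$, OMP fails at the first iteration for some nonzero $\mathbf y\in V$.*

*(iii) If $\rho>1$, this $\mathbf y$ can be chosen fully supported.*

In [3] the maximum is printed over all of $\Gamma(\mathcal S^*)$. The support has to be excluded, as it is in (2), because $\|\mathbf G^{-1}\mathbf g_{\theta_\ell}\|_1=1$ for every $\ell$.

## 4. ILLUSTRATION: THE EQUALITY CASE

For fully supported observations, Th. 3 decides every case except $\rho=1$. In that case both outcomes occur.

**Failure at $\rho=1$.** Take the support $\{(-\Delta,0),(0,\Delta),(\Delta,0)\}$ of [3, Sec. 4] and put $q=e^{-\lambda\Delta}$. All off-diagonal entries of $\mathbf G$ equal $q^2$, and

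$$\mathbf G^{-1}\mathbf g_{(0,0)}=\frac{(q,q,q)^\top}{1+2q^2},\qquad \mathbf G^{-1}\mathbf g_{(\Delta,\Delta)}=\frac{(-q^3,\ q+q^3,\ q+q^3)^\top}{1+2q^2}.$$

By symmetry, $\rho=\max(3q,\,2q+3q^3)/(1+2q^2)$. Hence $\rho<1$ exactly when $q<1/2$, the threshold found numerically in [3]. At $q=1/2$ we have $\rho=1$. The sum of the three atoms then has correlation $3/2$ at the origin and at each support point, so OMP fails on it.

**Success at $\rho=1$.** For finite dictionaries, Shen and Mousavi [6, Sec. 5.1] showed that the ERC is not always necessary for recovery on a fixed support. The same happens in the Laplace dictionary.

**Proposition 1.** *For the dictionary (3) with $D=6$, there is a support of size $11$ with $\rho=1$ such that OMP succeeds on every fully supported observation.*

Thus the "only if" of [3, Th. 3] is false in the equality case if it is read with fully supported observations alone. The failing combination in (ii) must be allowed to have zero coefficients. Prop. 1 is proved in App. B and plays no part in the proof of Th. 3.

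## 5. CONCLUSION

At a point off the grid, the correlation equals the average of two neighboring values divided by a number larger than one. Its modulus cannot be maximal there, and Tropp's argument then gives the finite recovery criterion in all dimensions at once. The identity relies on the exponential form of the kernel. We make no claim about the other kernels studied in [4].

## A. PROOFS OF THE RECOVERY RESULTS

*Proof of Lem. 1.* Let $\theta\notin\Gamma(\mathcal S^*)$. For some coordinate $d$, the number $h=\min_\ell|\theta[d]-\theta_\ell[d]|$ is positive. Let $\mathbf e_d$ be the $d$th basis vector. For each $\ell$, one of the two moves $\theta\to\theta\pm h\mathbf e_d$ increases $\|\theta-\theta_\ell\|_1$ by $h$, and the other decreases it by $h$. Term by term in (4),

$$f(\theta+h\mathbf e_d)+f(\theta-h\mathbf e_d)=(e^{\lambda h}+e^{-\lambda h})\,f(\theta). \tag{7}$$

Therefore $|f(\theta)|\le M/\cosh(\lambda h)<M$. $\square$

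*Proof of Th. 3.* We first check that the atoms are linearly independent. Given $\mathbf c\ne0$, choose $\theta_j$ minimal for the componentwise order among the points with a nonzero coefficient. Each of the other such points exceeds $\theta_j$ in some coordinate. On a small cube $\theta_j+[0,\varepsilon]^D$, the sum $\sum_\ell c_\ell\mathbf a(\theta_\ell)$ therefore equals $c_j\mathbf a(\theta_j)$, which does not vanish there. So $\mathbf G$ is invertible.

We can now rewrite (4) as

$$f(\theta)=(\mathbf G^{-1}\mathbf g_\theta)^\top\mathbf G\mathbf c,\qquad\text{where }\ \mathbf G\mathbf c=\big(f(\theta_1),\dots,f(\theta_k)\big)^\top. \tag{8}$$

(i) Let $\mathbf r\in V$ be nonzero and let $\theta$ maximize $|f|$. By Lem. 1, $\theta\in\Gamma(\mathcal S^*)$. If $\theta\notin\mathcal S^*$, then (8) gives $M\le\rho\|\mathbf G\mathbf c\|_\infty\le\rho M<M$, which is absurd. So OMP selects a point of $\mathcal S^*$, and the next residual is again in $V$.

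No point is selected twice, since $f$ vanishes at the points already selected. The residual is thus zero after at most $k$ iterations. By independence, the resulting expansion of $\mathbf y$ is (1). In particular, every point with a nonzero coefficient has been selected.

(ii) Let $\theta\notin\mathcal S^*$ satisfy $\|\mathbf G^{-1}\mathbf g_\theta\|_1\ge1$. Let $\mathbf s\in\{\pm1\}^k$ be a sign vector of $\mathbf G^{-1}\mathbf g_\theta$, and take $\mathbf c=\mathbf G^{-1}\mathbf s\neq0$. By (8), $|f|=1$ on $\mathcal S^*$, while $f(\theta)=\|\mathbf G^{-1}\mathbf g_\theta\|_1\ge1$. Hence $|f|$ has a maximizer outside $\mathcal S^*$.

(iii) If $\theta$ attains $\rho>1$, the same choice gives $|f(\theta)|>\max_\ell|f(\theta_\ell)|$. This strict inequality survives a small perturbation of $\mathbf c$ that makes all its entries nonzero. $\square$

*Proofs of Ths. 1 and 2.* If $D=1$ or $k=1$, then $\Gamma(\mathcal S^*)=\mathcal S^*$ and $\rho=0$. This proves Th. 1 and the case $k=1$ of Th. 2.

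For $k\ge2$ we use the coherence argument of [2]. Distinct grid points have correlation at most $\mu=e^{-\lambda\Delta}<1/(2k-1)$. Let $\theta\in\Gamma(\mathcal S^*)\setminus\mathcal S^*$ and $\mathbf w=\mathbf G^{-1}\mathbf g_\theta$. From $\mathbf w=\mathbf g_\theta-(\mathbf G-\mathbf I)\mathbf w$ we get $\|\mathbf w\|_1\le k\mu+(k-1)\mu\|\mathbf w\|_1$. Hence $\rho\le k\mu/(1-(k-1)\mu)<1$. $\square$

## B. PROOF OF PROPOSITION 1

After rescaling we may take $\lambda=1$. We write $\kappa$ for the Laplace kernel on $\mathbb R^5$.

**a) A five-point star.** Let $B=\{b_0,\dots,b_4\}\subset\mathbb R^5$, where $b_0=0$ and $b_i=(\log3)\,\mathbf e_i$ for $1\le i\le4$. Its Gram matrix $\mathbf K$ has off-diagonal entries $\mathbf K[0,i]=1/3$ and $\mathbf K[i,j]=1/9$ for distinct $i,j\ge1$. Put $W(x)=\mathbf K^{-1}(\kappa(x,b_i))_{i=0}^4$.

A point $x\in\Gamma(B)\setminus B$ is a sum of $m\in\{2,3,4\}$ distinct points among $b_1,\dots,b_4$. Multiplication by $\mathbf K$ confirms that $W(x)$ has entries $3^{1-m}$ at these points, $-(m-1)3^{-m}$ at $b_0$, and $0$ elsewhere. Thus $\|W(x)\|_1=(4m-1)3^{-m}<1$, and Th. 3(i) applies to $B$. The proof of Th. 3(ii) works for any point outside the support, so

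$$\|W(x)\|_1<1\qquad\text{for all }x\in\mathbb R^5\setminus B. \tag{9}$$

Let $\alpha=\frac12\log2$ and $z=(\alpha,\alpha,\alpha,\alpha,R)$, with $R>0$ to be fixed. Then $\kappa(z,b_0)=e^{-R}/4$ and $\kappa(z,b_i)=e^{-R}/6$ for $i\geq1$. Multiplication by $\mathbf K$ also confirms that

$$W(z)=\tfrac{e^{-R}}{32}(4,3,3,3,3)^\top,\qquad \mathbf K^{-1}\mathbf 1=\tfrac34(0,1,1,1,1)^\top. \tag{10}$$

**b) The support.** Put $\eta=\|W(z)\|_1=e^{-R}/2$ and define $T>0$ by $\eta+e^{-T}(1+\eta)=1$. Set

$$\mathcal S^*=(B\times\{0,T\})\cup\{(z,0)\},\qquad\gamma=(z,T).$$

Let $C(x)=\kappa(x,z)-\sum_iW_i(x)\kappa(b_i,z)$. Since $C(z)=1-\frac3{32}e^{-2R}>0$, we may define $\beta(x)=C(x)/C(z)$. For $\mathbf r\in V$, $x\in\mathbb R^5$ and $t\in\{0,T\}$, we claim that

$$f(x,t)=\sum_iW_i(x)f(b_i,t)+e^{-t}\beta(x)\Big[f(z,0)-\sum_iW_i(z)f(b_i,0)\Big]. \tag{11}$$

By linearity it suffices to check single atoms. For an atom indexed by $B\times\{0,T\}$, the first sum equals $f(x,t)$ and the bracket vanishes. For $\mathbf a(z,0)$, the bracket equals $C(z)$ and (11) is the definition of $C(x)$.

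The values of $f$ on $\mathcal S^*$ can be prescribed freely. By (8), their coefficients in (11) are therefore the entries of $\mathbf G^{-1}\mathbf g_{(x,t)}$.

**c) The value of $\rho$.** At $\gamma$, these coefficients have $\ell_1$ norm $\eta+e^{-T}(1+\eta)=1$. Any other point $(x,t)$ of $\Gamma(\mathcal S^*)\setminus\mathcal S^*$ has $x\in\{0,\alpha,\log3\}^4\times\{0,R\}$ and $x\notin B\cup\{z\}$. It satisfies

$$\|\mathbf G^{-1}\mathbf g_{(x,t)}\|_1\le\|W(x)\|_1+(1+\eta)|\beta(x)|. \tag{12}$$

Let $R\to\infty$ with the first four coordinates of $x$ fixed, so that $\eta\to0$.

- If $x[5]=0$, then $\beta(x)\to0$, while $W(x)$ is constant and obeys (9).
- If $x[5]=R$, then $W(x)\to0$, while $\beta(x)$ tends to $\kappa(x,z)$, a constant in $(0,1)$.

There are finitely many cases, so we can fix $R$ such that every right-hand side in (12) is less than $1$. Then $\rho=1$. By Lem. 1 and (8), $\gamma$ is the only possible maximizer outside $\mathcal S^*$ for a nonzero residual in $V$.

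**d) The point $\gamma$ is never selected.** Suppose that $|f(\gamma)|=M$ for a nonzero $\mathbf r\in V$. After a change of sign, $f(\gamma)=M$. All entries of $W(z)$ are positive, so equality in the triangle inequality for (11) forces

$$f(b_i,T)=f(z,0)=M,\qquad f(b_i,0)=-M\qquad(0\le i\le4). \tag{13}$$

Let $u_j$ be the coefficient of $\mathbf a(b_j,T)$ in $\mathbf r$. By (4),

$$f(b_i,T)-e^{-T}f(b_i,0)=(1-e^{-2T})\,(\mathbf K\mathbf u)[i].$$

By (13), $\mathbf K\mathbf u$ is a multiple of $\mathbf 1$, so $u_0=0$ by (10). Thus $\mathbf r$ is not fully supported. By (13) again, $\mathbf r$ is orthogonal to no atom of $\mathcal S^*$.

Now run OMP on a fully supported $\mathbf y$. The first of these two facts excludes $\gamma$ at the first iteration. The second excludes it at every later iteration, where by induction the residual lies in $V$ and is orthogonal to an already selected atom of $\mathcal S^*$. Hence OMP succeeds. $\square$
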